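\documentclass[11pt, leqno]{article}

\title{Characterization of infinite matrices\\ that are invertible for all phases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{latexsym}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{df}{Definition}
\newtheorem{theor}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\maketitle

\begin{abstract}
We first extend the theorem of Camion and Hoffman from 1966 to
infinite matrices. If the matrix $|A|$ of moduli is bounded on
$\ell^p$, $1\leq p\leq\infty$, then all matrices with the same moduli
as $A$ are invertible exactly when a permutation of columns turns $A$
into an H-matrix. Then we solve the same problem for infinite
Hermitian matrices with a fixed diagonal and with $|A|$ bounded on
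$\ell^2$. The answer is a form of diagonal dominance in which the
entries along a forest are counted on the side of the diagonal. It
gives the exact bound for the inverses, and this bound remains true
when the phases are replaced by unitary operators. No periodicity or
band structure is assumed. As a consequence, on every connected,
locally finite, amenable graph with all degrees at least two, the
magnetic spectra of the normalized adjacency matrix fill $[-1,1]$.
\end{abstract}

\section{Introduction and notation}

The symbols below keep their meaning in the whole paper:
$$N,\mbox{ a nonempty set of indices, finite or countably infinite,}$$
$$|A|:=[\,|a_{ij}|\,],\mbox{ for a complex matrix }A=[a_{ij}]_{i,j\in N},$$
$$A|_S,\mbox{ the principal submatrix on the set }S\subseteq N,$$
$$\Omega(A):=\{B\; :\; |B|=|A|\},\mbox{ the equimodular class of }A,$$
$$\Omega_h(A):=\{B\in\Omega(A)\; :\; B=B^*,\ b_{ii}=a_{ii}\mbox{ for all }i\},
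\mbox{ for Hermitian }A.$$
The unit vectors are $e_i$, the imaginary unit is $\ii$, and $\sigma$
and $\rho$ stand for the spectrum and the spectral radius. An operator
is {\em invertible} if it has a bounded two-sided inverse.

A matrix is DD (diagonally dominant) if
$|a_{ii}|\geq\sum_{j\neq i}|a_{ij}|$ in every row, and SDD if all
these inequalities are strict. A finite matrix is an H-matrix if it
becomes SDD when its columns are multiplied by suitable positive
numbers.

\vspace{0.2cm}

A nonsingularity criterion that involves only moduli applies to the
whole class $\Omega(A)$ at once. The conditions for DD matrices given
by Shivakumar and Chew in 1974 (\cite{shiv}) and by Farid in 1995
(\cite{far}) are of this kind. Mora\v{c}a showed in 2015 (\cite{mor})
that they describe all finite DD H-matrices, by iterating the next
statement.

\begin{theor} \label{moraca}
Let $A$ be a finite DD matrix, and let $T$ be the set of its rows that
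are not strictly dominant. Then $A$ is an H-matrix exactly when $T$ is
empty or $A|_T$ is an H-matrix.
\end{theor}

The limit of what moduli can tell about an arbitrary finite matrix was
found by Camion and Hoffman in 1966 (\cite{ch}, see also \cite{gg}).

\begin{theor} \label{camion}
Let $A$ be a finite square matrix. All members of $\Omega(A)$ are
nonsingular if and only if some permutation of columns turns $A$ into
an H-matrix.
\end{theor}

The corresponding exact eigenvalue inclusion set is due to Levinger
and Varga (\cite{lv}). For infinite matrices, diagonal dominance has
long served as a sufficient condition (\cite{far,fl,swr}), but we know
of no earlier counterpart of Theorem \ref{camion}. Applying that
theorem to finite sections does not give one. The matrix on
$N=\mathbb{N}$ whose only nonzero entries are $a_{ii}=1$ and
$a_{i+1,i}=-1$ is DD, and all its finite principal submatrices are
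H-matrices, yet it is invertible on no $\ell^p$. On the other hand,
all matrices equimodular with the shift on $\ell^p(\mathbb{Z})$ are
invertible, while all their finite principal submatrices are singular.

\vspace{0.2cm}

The Hermitian problem is a different one. For example, with
$A=\left[\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right]$ the
class $\Omega(A)$ contains a singular matrix and $\Omega_h(A)$ does
not. The members of $\Omega_h(A)$ are the discrete magnetic
Schr\"odinger operators on the graph of $A$. If this graph is finite
and connected, the union of their spectra is the spectrum of its
maximal abelian cover. Berkolaiko (\cite{ber}) and Colin de Verdi\`ere
(\cite{cdv}) related second derivatives of an eigenvalue with respect
to the phases to the signs of its eigenvector. Alon, Berkolaiko and
Goresky (\cite{abg}) extended this to eigenvectors with zeros, by
separating the support, its neighbours and the remaining indices. We
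use both ideas in Lemma \ref{step}. The closest result to our
Hermitian theorem is in the recent paper \cite{mac}. It shows that the
maximal abelian cover of a finite graph has the largest spectrum among
its covers. It also proves the conjecture of Higuchi and Shirai
(\cite{hs}) that the normalized Laplacian of this cover has no gaps
when no vertex has degree one.

\vspace{0.2cm}

We solve both problems for infinite matrices with bounded $|A|$, where
neither a determinant nor a count of eigenvalues is available. Theorem
\ref{general} treats $\Omega(A)$ between sequence spaces such as
weighted $\ell^p$, $p<\infty$, and Corollary \ref{infty} treats it on
$\ell^\infty$. Theorem \ref{hermitian} treats $\Omega_h(A)$ on
$\ell^2$. Its proof is a recursion in the spirit of Theorem
\ref{moraca}: we remove a dominant part of the matrix and show that
the remaining principal submatrix inherits the hypothesis. For all
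these results, novelty is claimed only when $N$ is infinite.

\section{Characterization of infinite matrices that are invertible for all phases}

By a {\em sequence space} we mean a Banach space $X$ of complex
sequences indexed by $N$, in which the finitely supported sequences
form a dense subspace, and in which $|x|\leq|y|$ and $y\in X$ imply
$x\in X$ and $\|x\|\leq\|y\|$. Examples are $c_0$ and the weighted
spaces $\ell^p$, $1\leq p<\infty$. Every $x\in X$ is the limit of its
finite truncations. Hence, if vectors dominated by one element of $X$
converge in every coordinate, they converge in norm.

Let $|A|$ be a bounded operator from a sequence space $X$ to a
sequence space $Y$. Then every $B$ with $|B|\leq|A|$ is bounded, with
norm at most that of $|A|$. By dominated convergence, entrywise
convergence $B_k\to B$ of such matrices implies $B_kx\to Bx$ for all
$x\in X$. We give $\Omega(A)$ and $\Omega_h(A)$ the topology of
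entrywise convergence. They are countable products of circles, so they
are compact, connected and metrizable.

We shall use the {\em method of continuity}: if the operators of a
norm continuous path are uniformly bounded below and one of them is
invertible, then all of them are.

\begin{df} \label{hdef}
Let $|A|$ be bounded from $X$ to $Y$ and let $\pi$ be a permutation of
$N$. Write $|A|=D+C$, where $D$ has the entries $|a_{i\pi(i)}|$ in the
positions $(i,\pi(i))$ and zeros elsewhere. We call $A$ an H-matrix
along $\pi$ if $D:X\to Y$ is invertible and $\rho(D^{-1}C)<1$.
\end{df}

For finite $N$ and $\pi=\mathrm{id}$ this is the usual notion, and
$D-C$ is the comparison matrix. We begin by showing that invertibility
of a whole class is always uniform.

\begin{lm} \label{uniform}
Let $|A|$ be bounded between sequence spaces $X$ and $Y$, and let
$\Omega$ be $\Omega(A)$ or, for Hermitian $A$, $\Omega_h(A)$. If all
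members of $\Omega$ are invertible, then
$\sup_{B\in\Omega}\|B^{-1}\|<\infty$, and $B\mapsto B^{-1}y$ is
continuous on $\Omega$ for every $y\in Y$.
\end{lm}
{\em Proof.} The sets
$\Omega_m=\{B\in\Omega:\|Bx\|\geq\|x\|/m\mbox{ for all }x\}$ are
closed and cover $\Omega$. By Baire's theorem one of them has an
interior point $B^\circ$. So there is a finite $\Lambda\subseteq N$
such that $B'\in\Omega_m$ for all $B\in\Omega$, where $B'$ is obtained
from $B$ by replacing the block $B|_\Lambda$ with $B^\circ|_\Lambda$.

Suppose that $B_k\in\Omega$, $\|x_k\|=1$ and $B_kx_k\to0$. Passing to
a subsequence, we may assume that $B_k\to B\in\Omega$ and that the
restrictions of $x_k$ to $\Lambda$ converge. Then
$B_k'x_k=B_kx_k+(B_k'-B_k)x_k$ converges in norm to some $y$. For
$x=(B')^{-1}y$ we have
$$\|x_k-x\|\leq m\|B_k'x_k-B_k'x\|\to0.$$
Thus $\|x\|=1$ and $Bx=0$, which is impossible. This proves the bound.
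Continuity follows from $B_k^{-1}y-B^{-1}y=B_k^{-1}(B-B_k)B^{-1}y$.
$\Box$

\vspace{0.3cm}

The permutation will be found by averaging the numbers
$$\varphi_{ij}(B):=b_{ij}\,(B^{-1}e_i)_j$$
over all phases. For finite matrices these are logarithmic derivatives
of the determinant, and their means give the order of a component of
the complement of its amoeba, in the sense of Forsberg, Passare and
Tsikh (\cite{fpt}).

\begin{lm} \label{perm}
Let $|A|$ be bounded between sequence spaces $X$ and $Y$, and let all
members of $\Omega(A)$ be invertible. Then there is a permutation
$\pi$ of $N$ such that, for every $B\in\Omega(A)$,
$$\re\varphi_{ij}(B)>\tfrac12\ \mbox{ if }j=\pi(i),\qquad
\re\varphi_{ij}(B)<\tfrac12\ \mbox{ if }j\neq\pi(i).$$
\end{lm}
{\em Proof.} Fix $i,j$ and $B\in\Omega(A)$, and put
$\varphi=\varphi_{ij}(B)$. Let $B_\zeta$ be obtained from $B$ by
multiplying the entry $b_{ij}$ by $\zeta\in\mathbb{C}$. This is a
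perturbation of rank at most one, and the Sherman--Morrison formula
gives
\begin{equation} \label{rankone}
B_\zeta\mbox{ is invertible}\iff 1-\varphi+\zeta\varphi\neq0,
\qquad
\varphi_{ij}(B_\zeta)=\frac{\zeta\varphi}{1-\varphi+\zeta\varphi}.
\end{equation}
Since $B_\zeta\in\Omega(A)$ for $|\zeta|=1$, we get
$|\varphi|\neq|1-\varphi|$, that is $\re\varphi\neq\frac12$. The
function $\varphi_{ij}$ is continuous by Lemma \ref{uniform}, and
$\Omega(A)$ is connected. Therefore $\re\varphi_{ij}-\frac12$ has the
same sign on the whole class. By (\ref{rankone}), the mean of
$\varphi_{ij}(B_\zeta)$ over $|\zeta|=1$ is 1 if this sign is positive
and 0 if it is negative. The same is then true of the mean $m_{ij}$ of
$\varphi_{ij}$ with respect to the product of uniform measures on
$\Omega(A)$.

For a finite $\Lambda\subseteq N$, let $Q_\Lambda$ replace the
coordinates in $\Lambda$ by zeros. From $BB^{-1}=I$ and $B^{-1}B=I$ we
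obtain
$$1-\sum_{j\in\Lambda}\varphi_{ij}(B)=(BQ_\Lambda B^{-1}e_i)_i,\qquad
1-\sum_{i\in\Lambda}\varphi_{ij}(B)=(B^{-1}Q_\Lambda Be_j)_j.$$
As $\Lambda$ increases to $N$, both right sides tend to zero uniformly
in $B$. For the first one, this holds because
$\{B^{-1}e_i:B\in\Omega(A)\}$ is compact in $X$. For the second one,
it holds because $|Be_j|=|A|e_j$ and the inverses are uniformly
bounded. Taking means, we see that all row sums and column sums of the
$0$--$1$ matrix $[m_{ij}]$ equal 1. Hence it is a permutation matrix.
$\Box$

\vspace{0.3cm}

We can now give the infinite form of Theorem \ref{camion}. Sufficiency
is the classical comparison argument of Ostrowski (\cite{ost}). The
passage from a torus to a polydisc in the other direction is familiar
from multidimensional stability theory (\cite{dms}).

\begin{theor} \label{general}
Let $|A|$ be bounded between sequence spaces $X$ and $Y$. All members
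of $\Omega(A)$ are invertible if and only if $A$ is an H-matrix along
some permutation $\pi$. In that case $\pi$ is unique and, with $D$ and
$C$ as in Definition \ref{hdef},
$$\max_{B\in\Omega(A)}\|B^{-1}\|=\|(D-C)^{-1}\|.$$
\end{theor}
{\em Proof.} Suppose that $A$ is an H-matrix along $\pi$. Write
$B\in\Omega(A)$ as $D'+C'$, with $|D'|=D$ and $|C'|=C$. The series
$\sum_k(-D'^{-1}C')^kD'^{-1}$ is dominated termwise by
$\sum_k(D^{-1}C)^kD^{-1}$. So $B$ is invertible and
$|B^{-1}y|\leq(D-C)^{-1}|y|$. As $D-C\in\Omega(A)$, the formula for
the maximum follows. Also $(D-C)^{-1}\geq D^{-1}$ entrywise, so
$\varphi_{i\pi(i)}(D-C)\geq1$. Thus $\pi$ has to be the permutation of
Lemma \ref{perm}.

Conversely, suppose that all members of $\Omega(A)$ are invertible.
Let $K$ bound the norms of their inverses. Take $\pi$ from Lemma
\ref{perm} and split $|A|=D+C$ accordingly. Choose $m$ positions of
nonzero entries of $C$. Let $B(\zeta)$ be obtained from $D-C$ by
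multiplying the entries in these positions by
$\zeta_1,\ldots,\zeta_m$. This is a finite rank perturbation of an
invertible operator. Hence it is invertible exactly when a certain
$m\times m$ determinant $p(\zeta)$, which is a polynomial in $\zeta$,
is not zero. By Lemma \ref{perm} and (\ref{rankone}),
\begin{equation} \label{onevar}
p(\zeta)\neq0\ \mbox{ if one variable has modulus at most 1 and the
others have modulus 1.}
\end{equation}

We show by induction on $k$ that $p(\zeta)\neq0$ when the first $k$
variables lie in the closed unit disc and the others on the unit
circle. For $k=0$ this is the hypothesis. Assume it for $k$, and
regard $p$ as a polynomial in $\zeta_{k+1}$, with the remaining
variables in these sets. It has no zeros on the unit circle. By the
argument principle, the number of its zeros in the disc is locally
constant in the remaining variables, and hence constant. By
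(\ref{onevar}) this number is zero, which completes the induction.

Thus $B(\zeta)^{-1}$ is holomorphic near the closed polydisc, and by
the maximum principle its norm there is at most $K$. Put all variables
equal to $z$ and let the chosen positions exhaust the nonzero entries
of $C$. In the limit,
$$\|(D-zC)x\|\geq\|x\|/K\qquad\mbox{for }|z|\leq1,\ x\in X.$$
Since $D-C$ is invertible, the method of continuity shows that $D-zC$
is invertible for all $|z|\leq1$. So $D$ is invertible and
$\rho(D^{-1}C)<1$. $\Box$

\vspace{0.3cm}

On $\ell^\infty$ the criterion becomes an explicit scaling.

\begin{cor} \label{infty}
Let $\sup_i\sum_j|a_{ij}|<\infty$. The following conditions are
equivalent:
\begin{enumerate}
\item all members of $\Omega(A)$ are invertible on $\ell^\infty$,
\item $A$ is an H-matrix on $\ell^\infty$ along some permutation $\pi$,
\item there are a permutation $\pi$ and a bounded positive sequence
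$t$ such that
$$|a_{i\pi(i)}|\,t_{\pi(i)}\geq1+\sum_{j\neq\pi(i)}|a_{ij}|\,t_j
\quad\mbox{for all }i\in N.$$
\end{enumerate}
\end{cor}
{\em Proof.} The operator $B$ on $\ell^\infty$ is the adjoint of $B^T$
on $\ell^1$, and $\rho(CD^{-1})=\rho(D^{-1}C)$. So the first two
conditions are equivalent by Theorem \ref{general} applied to $A^T$.
The second gives the third with $t=(D-C)^{-1}{\bf 1}$. Under the
third, $|a_{i\pi(i)}|\geq1/\sup_jt_j$, so $D$ is invertible. The
bounded vector $y=Dt\geq{\bf 1}$ satisfies
$CD^{-1}y\leq y-{\bf 1}\leq qy$ for some $q<1$, whence
$\rho(CD^{-1})<1$. $\Box$

\vspace{0.3cm}

We also get the exact inclusion set of \cite{lv} for infinite
matrices.

\begin{cor}
Let $|A|$ be bounded on a sequence space $X$. A number $z$ belongs to
the spectrum of some $B\in\Omega(A)$ with the same diagonal as $A$ if
and only if $A-zI$ is an H-matrix along no permutation.
\end{cor}
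{\em Proof.} Up to multiplication of rows by numbers of modulus one,
the matrices $B-zI$ are precisely the members of $\Omega(A-zI)$. Apply
Theorem \ref{general}. $\Box$

\vspace{0.4cm}

We turn to the Hermitian problem. From now on, $A$ is Hermitian and
$|A|$ is bounded on $\ell^2=\ell^2(N)$, with norm $M$. The graph
$G(A)$ has an edge $ij$ whenever $i\neq j$ and $a_{ij}\neq0$.

A {\em connection} $U$ consists of a nonzero Hilbert space $E$ and of
unitary operators $U_{ij}=U_{ji}^*$ on $E$, given for all edges $ij$.
It defines on $\ell^2(N;E)$ the self-adjoint operator
$$(A^Ux)_i:=a_{ii}x_i+\sum_{j\neq i}|a_{ij}|\,U_{ij}x_j,$$
of norm at most $M$. For $E=\mathbb{C}$ these operators are the
members of $\Omega_h(A)$.

\begin{df} \label{forest}
Let $\lambda\in\mathbb{R}$. Let $t\in\ell^2$ be nonnegative, with
support $S$, and let $F$ be a set of edges inside $S$ that contains no
cycle. We call $(t,F)$ a $\lambda$-dominant forest for $A$ if
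\begin{equation} \label{dom}
(a_{ii}-\lambda)t_i+\sum_{j:\;ij\in F}|a_{ij}|\,t_j\;\geq
\sum_{j\neq i:\;ij\notin F}|a_{ij}|\,t_j\qquad\mbox{for all }i\in S.
\end{equation}
\end{df}

The components of the graph $(S,F)$ are the {\em trees} of the forest.
They may be single vertices or infinite, and $S$ may be empty. For a
connection $U$ we define the closed subspace
$$P(t,F;U):=\Big\{x\in\ell^2(N;E)\; :\; x_i=0\mbox{ for }i\notin S,\ \
\frac{x_i}{t_i}=U_{ij}\frac{x_j}{t_j}\mbox{ for }ij\in F\Big\}.$$
In particular, $P(t,F;1)\subseteq\ell^2$ is the closed span of the
restrictions of $t$ to the trees. The space $P(t,F;-1)$ is the closed
span of the same restrictions, taken with signs that alternate along
$F$.

\begin{df} \label{fd}
We call $A$ forest dominant with margin $\varepsilon>0$ if there are
$\varepsilon$-dominant forests $(t^+,F^+)$ for $A$ and $(t^-,F^-)$ for
$-A$ such that
$$P(t^+,F^+;1)+P(t^-,F^-;-1)\ \mbox{ is dense in }\ell^2.$$
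\end{df}

If $F=\emptyset$, then (\ref{dom}) is ordinary scaled diagonal
dominance of $(A-\lambda I)|_S$. For an example with edges, take the
tridiagonal matrix on $\mathbb{Z}$ with zero diagonal,
$a_{2k,2k+1}=2$ and $a_{2k+1,2k+2}=1$. Let both forests consist of the
edges of weight 2, and put $t^\pm_{2k}=t^\pm_{2k+1}=q^{|k|}$, where
$\frac12<q<1$. This gives the margin $2-1/q$, which tends to 1 as
$q\to1$. The spectrum of this matrix is $[-3,-1]\cup[1,3]$.

\vspace{0.2cm}

The next two lemmas show that forest dominance is sufficient.

\begin{lm} \label{positive}
If $(t,F)$ is a $\lambda$-dominant forest for $A$, then
$\ip{A^Ux}{x}\geq\lambda\|x\|^2$ for every connection $U$ and every
$x\in P(t,F;U)$.
\end{lm}
{\em Proof.} Put $\xi_i=\|x_i\|^2/t_i^2$ for $i\in S$. If $ij\in F$,
then $\ip{U_{ij}x_j}{x_i}=t_it_j\xi_i$. For any other edge inside $S$,
$$\re\ip{U_{ij}x_j}{x_i}\geq-\tfrac12\,t_it_j(\xi_i+\xi_j).$$
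Summing over ordered pairs, we find that
$\ip{A^Ux}{x}-\lambda\|x\|^2$ is at least
$$\sum_{i\in S}\xi_it_i\Big((a_{ii}-\lambda)t_i+\sum_{j:\;ij\in F}|a_{ij}|t_j
-\sum_{j\neq i:\;ij\notin F}|a_{ij}|t_j\Big)\geq0.$$
The rearrangement is legitimate: the first two of the three series
converge absolutely because $|A|$ is bounded, and then so does the
third by (\ref{dom}). $\Box$

\begin{lm} \label{suff}
If $A$ is forest dominant with margin $\varepsilon$, then for every
connection $U$ the operator $A^U$ is invertible and
$\|(A^U)^{-1}\|\leq1/\varepsilon$.
\end{lm}
{\em Proof.} Write $P^\pm(U)=P(t^\pm,F^\pm;\pm U)$. Let $p\in P^+(U)$,
$q\in P^-(U)$ and $r^2=\|p\|^2+\|q\|^2$. Since $(-A)^{-U}=-A^U$, Lemma
\ref{positive} gives
$$\re\ip{A^U(p+q)}{p-q}=\ip{A^Up}{p}-\ip{A^Uq}{q}\geq\varepsilon r^2.$$
We have $\|p-q\|\leq\sqrt2\,r$ and $\|p+q\|\,\|p-q\|\leq r^2$.
Therefore
\begin{equation} \label{below}
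\|p+q\|\geq\frac{\varepsilon r}{\sqrt2\,M},\qquad
\|A^U(p+q)\|\geq\varepsilon\|p+q\|.
\end{equation}
As $A^U$ is self-adjoint, it remains to prove that
$P^+(U)+P^-(U)=\ell^2(N;E)$.

Let $\Lambda\subseteq N$ be finite, and let $f^\pm$ be the number of
edges of $F^\pm$ inside $\Lambda$. The edges of a forest impose
independent linear conditions. So the restrictions to $\Lambda$ of the
vectors of $P^\pm(1)$ form a space of dimension at most
$|\Lambda|-f^\pm$. By the density assumption these two spaces span
$\mathbb{C}^\Lambda$, and hence $f^++f^-\leq|\Lambda|$. It follows
that every component of the graph $(N,F^+\cup F^-)$ has at most one
cycle. On each such cycle mark one edge that is not in $F^+$. The
unmarked edges of $F^+\cup F^-$ contain no cycle. After conjugation by
a block diagonal unitary operator, we may thus assume that $U_{ij}=I$
on all of them.

For a marked edge $e=ij$ write $U_{ij}=\exp(\ii H_e)$, with $H_e$
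self-adjoint and $\|H_e\|\leq\pi$. For $0\leq s\leq1$, let $U_s$ be
the connection that equals $\exp(\ii sH_e)$ on the marked edges and
$I$ on all others. Then $P^+(U_s)=P^+(U_0)$ and $P^\pm(U_1)=P^\pm(U)$.
A tree of $F^-$ contains at most one marked edge $e=ij$, whose removal
splits it into two parts. Let $W_s$ be the block diagonal unitary
operator that equals $\exp(\ii sH_e)$ on the part containing $i$, for
each marked $e$, and equals $I$ elsewhere. Then
$P^-(U_s)=W_sP^-(U_0)$. The maps
$$\Phi_s:P^+(U_0)\oplus P^-(U_0)\to\ell^2(N;E),\qquad
\Phi_s(p,q)=p+W_sq,$$
depend on $s$ continuously in norm, and by (\ref{below}) they are
uniformly bounded below. The range of $\Phi_0$ is closed, and it is
dense by Definition \ref{fd}. By the method of continuity, $\Phi_1$ is
onto. $\Box$

\vspace{0.3cm}

For necessity we need a standard fact on Schur complements. We write
$T_V$ for the compression of an operator $T$ to a closed subspace $V$.
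We say that $T\leq0$ {\em on} a set if $\ip{Tf}{f}\leq0$ for all $f$
in that set.

\begin{lm} \label{schur}
Let $T$ be a bounded, self-adjoint and invertible operator on a
Hilbert space, and let $V$ be a closed subspace. Then $T_V$ is
invertible if and only if $(T^{-1})_{V^\perp}$ is invertible. If this
is so and $T^{-1}\leq0$ on $V^\perp$, then
\begin{equation} \label{max}
\ip{(T_V)^{-1}f}{f}=\max_{g\in V^\perp}\ip{T^{-1}(f+g)}{f+g}
\qquad\mbox{for all }f\in V.
\end{equation}
\end{lm}
{\em Proof.} Write
$T^{-1}=\left[\begin{smallmatrix}G_{11}&G_{12}\\G_{21}&G_{22}\end{smallmatrix}\right]$
on $V\oplus V^\perp$. Block elimination gives the equivalence, and
also $(T_V)^{-1}=G_{11}-G_{12}G_{22}^{-1}G_{21}$. Hence
$$\ip{T^{-1}(f+g)}{f+g}=\ip{(T_V)^{-1}f}{f}+\ip{G_{22}h}{h},
\qquad h=g+G_{22}^{-1}G_{21}f,$$
and (\ref{max}) follows. $\Box$

\vspace{0.3cm}

Call an open interval a {\em gap} of $A$ if it meets the spectrum of
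no member of $\Omega_h(A)$. The following lemma is the step of the
recursion. It splits off a dominant forest, and part (a) says that the
remaining submatrix keeps a gap. Part (b) replaces the count of
positive eigenvalues that one would use in finite dimensions.

\begin{lm} \label{step}
Let $(\alpha,\beta)$ be a gap of $A$, let $\alpha<\lambda<\beta$ and
let $v\in N$. There are a partition $N=S\cup Z\cup R$, with
$v\notin R$ and with no edge between $S$ and $R$, and a
$\lambda$-dominant forest $(t,F)$ for $A$ with support $S$, such that:
\begin{enumerate}
\item[(a)] $(\alpha,\lambda)$ is a gap of $A|_R$, if $R\neq\emptyset$,
\item[(b)] if $\alpha<\mu<\lambda$, and $B\in\Omega_h(A)$ has
$b_{ij}>0$ for all $ij\in F$, then $(B-\mu I)^{-1}\leq0$ on $V^\perp$,
where $V=P(t,F;1)\oplus\ell^2(R)$.
\end{enumerate}
\end{lm}
{\em Proof.} By Lemma \ref{uniform} and compactness, the maximum
$$\gamma=\max_{B\in\Omega_h(A)}\ip{(B-\lambda I)^{-1}e_v}{e_v}$$
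is attained at some $B^\circ=[b^\circ_{ij}]$.

\vspace{0.1cm}

{\em Construction.} Assume first that $\gamma>0$, and put
$t=(B^\circ-\lambda I)^{-1}e_v$, so that $t_v=\gamma$. After
conjugating $B^\circ$ by a diagonal unitary matrix that fixes $e_v$,
we have $t\geq0$. Let $S$ be the support of $t$, let $Z$ be the set of
indices outside $S$ with a neighbour in $S$, and let $R$ be the rest.
Let $Z_0$ consist of those $z\in Z$ for which all the numbers
$b^\circ_{zj}$, $j\in S$, lie on one line through the origin, and put
$Z_1=Z\setminus Z_0$. A further diagonal unitary conjugation, acting
only on $Z_0$, makes these numbers real for $z\in Z_0$ and does not
change $t$.

Let $\Omega'$ be the set of those $B\in\Omega_h(A)$ that agree with
$B^\circ$ in the rows and columns indexed by $S$. Every $B\in\Omega'$
satisfies $(B-\lambda I)t=e_v$, so it also attains the maximum. Fix
such a $B$ and put $G=(B-\lambda I)^{-1}$. For a real antisymmetric
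matrix $\theta$ with finitely many nonzero entries, consider the curve
in $\Omega_h(A)$
$$B(s)=[\,b_{ij}\exp(\ii s\theta_{ij})\,]=B+sB_1+s^2B_2+O(s^3),$$
where $B_1=[\,\ii\theta_{ij}b_{ij}\,]$ and
$B_2=[-\frac12\theta_{ij}^2b_{ij}\,]$. The Neumann series gives
$$\ip{(B(s)-\lambda I)^{-1}e_v}{e_v}=\gamma-s\ip{B_1t}{t}
+s^2\big(\ip{GB_1t}{B_1t}-\ip{B_2t}{t}\big)+O(s^3).$$
The linear term has to vanish. Taking $\theta$ supported on one edge,
we see that $b_{ij}$ is real for all $i,j\in S$. Let $F$ be the set of
edges $ij$ inside $S$ with $b_{ij}>0$. The rows of
$(B-\lambda I)t=e_v$ indexed by $S$ now give (\ref{dom}). The
quadratic term cannot be positive, so
\begin{equation} \label{second}
\ip{GB_1t}{B_1t}\leq-\tfrac12\sum_{i,j\in S}\theta_{ij}^2\,b_{ij}t_it_j.
\end{equation}

The vector $B_1t$ is real linear in $\theta$. If $\theta$ is supported
on one edge $ij\in F$ and $\theta_{ij}=1/(b_{ij}t_it_j)$, then
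$$B_1t=\ii\,\eta_{ij},\qquad\mbox{where }\eta_{ij}:=\frac{e_i}{t_i}-\frac{e_j}{t_j}.$$
If $F$ contained a cycle, the sum of these matrices $\theta$ around it
would give $B_1t=0$ and a negative right side in (\ref{second}). Hence
$F$ has no cycle, and $(t,F)$ is a $\lambda$-dominant forest.

If $\theta$ is supported on one edge $zj$, with $z\in Z$ and $j\in S$,
then $B_1t=\ii\theta_{zj}b_{zj}t_je_z$. For fixed $z$, the real span
of these vectors is $\ii\mathbb{R}e_z$ if $z\in Z_0$, and
$\mathbb{C}e_z$ if $z\in Z_1$. For all real combinations of the two
kinds of $\theta$, the right side of (\ref{second}) is not positive.
Let $L$ be the closed real span of the vectors $\eta_{ij}$, $ij\in F$,
and $e_z$, $z\in Z_0$. Multiplying a vector by $\ii$ does not change
the value of a Hermitian form, so we have proved that
\begin{equation} \label{realneg}
(B-\lambda I)^{-1}\leq0\ \mbox{ on }\ L+\ell^2(Z_1),\qquad
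\mbox{for all }B\in\Omega'.
\end{equation}
A vector is orthogonal to all these $\eta_{ij}$ and to all $e_z$,
$z\in Z$, exactly when it belongs to $V$. Since $L$ consists of real
vectors, $L+\ii L$ is closed, and
\begin{equation} \label{perp}
V^\perp=(L+\ii L)\oplus\ell^2(Z_1).
\end{equation}

If $\gamma\leq0$, we take $t=0$, $S=Z_0=F=\emptyset$, $Z=Z_1=\{v\}$,
$R=N\setminus\{v\}$, $L=\{0\}$ and $\Omega'=\Omega_h(A)$. Then
(\ref{realneg}) and (\ref{perp}) hold as well. From here on, the two
cases are treated together.

Fix $\mu\in(\alpha,\lambda)$. Since $[\mu,\lambda]$ lies in a gap, the
spectral theorem gives constants $c,\kappa>0$ such that, for all
$B\in\Omega_h(A)$, we have $\|(B-\mu I)^{-1}\|\leq\kappa$ and
$$(B-\lambda I)^{-1}-(B-\mu I)^{-1}
=(\lambda-\mu)(B-\lambda I)^{-1}(B-\mu I)^{-1}\geq cI.$$
Together with (\ref{realneg}), this gives
\begin{equation} \label{strict}
\ip{(B-\mu I)^{-1}f}{f}\leq-c\|f\|^2\qquad
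\mbox{for }B\in\Omega',\ f\in L+\ell^2(Z_1).
\end{equation}

\vspace{0.1cm}

{\em Proof of (a).} Take a member of $\Omega_h(A|_R)$ and a vector
$y\in\ell^2(R)$. Extend the matrix to some $B\in\Omega'$. There is no
edge between $S$ and $R$, so
$$(B-\mu I)y=f+h,\qquad f\in\ell^2(Z),\quad h=(B|_R-\mu I)y.$$
For each $z\in Z$ we may multiply the entries $b_{zj}$, $j\in R$, by
one number of modulus one, and the entries $b_{jz}$ by its conjugate.
This keeps $B$ in $\Omega'$ and does not change $B|_R$. We use this
freedom to make $f$ real, so that $f\in L+\ell^2(Z_1)$. Since $y$ and
$f$ have disjoint supports,
$$0=\ip{y}{f}=\ip{(B-\mu I)^{-1}f}{f}+\ip{(B-\mu I)^{-1}h}{f}.$$
By (\ref{strict}) we get $c\|f\|\leq\kappa\|h\|$, and therefore
$\|y\|\leq\kappa(1+\kappa/c)\|h\|$. The constant does not depend on
$y$. So the self-adjoint operator $B|_R-\mu I$ is bounded below, and
hence invertible.

\vspace{0.1cm}

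{\em Proof of (b).} Let $\Omega_F$ be the set of those
$B\in\Omega_h(A)$ that are positive on $F$. Take $B\in\Omega_F$ and
put $T=B-\mu I$. The compression $T_V$ is the direct sum of the
compression to $P(t,F;1)$ and of $T|_R$. The first summand is at least
$(\lambda-\mu)I$ by Lemma \ref{positive}, and the second is invertible
by (a). By Lemma \ref{schur}, the self-adjoint operator
$(T^{-1})_{V^\perp}$ is invertible for every $B\in\Omega_F$.

Any two members of $\Omega_F$ are joined by a norm continuous path in
$\Omega_F$: rotate each entry at constant speed through an angle of at
most $\pi$. Along this path the largest point of the spectrum of
$(T^{-1})_{V^\perp}$ varies continuously and is never zero. So it is
enough to prove (b) for one member of $\Omega_F$.

Choose $B\in\Omega'\subseteq\Omega_F$ with all entries outside the
rows and columns of $S$ real. Then the matrix $T'=T|_{N\setminus Z_1}$
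is real. By (\ref{strict}), the compression of $T^{-1}$ to
$\ell^2(Z_1)$ is at most $-cI$. Lemma \ref{schur} shows that $T'$ is
invertible and that
$$\ip{T'^{-1}f}{f}=\max_{g\in\ell^2(Z_1)}\ip{T^{-1}(f+g)}{f+g}
\qquad\mbox{for }f\in\ell^2(N\setminus Z_1).$$
By (\ref{strict}) we have $T'^{-1}\leq0$ on $L$. As $T'^{-1}$ is real
and symmetric, also $T'^{-1}\leq0$ on $L+\ii L$. The last display and
(\ref{perp}) now give $T^{-1}\leq0$ on $V^\perp$. $\Box$

\vspace{0.3cm}

We repeat this step until every index has been removed.

\begin{lm} \label{iterate}
Let $(-\delta,\delta)$ be a gap of $A$ and let
$0<\varepsilon<\delta$. There is an $\varepsilon$-dominant forest
$(t,F)$ for $A$ such that $(B-\varepsilon I)^{-1}\leq0$ on
$P(t,F;1)^\perp$, for every $B\in\Omega_h(A)$ that is positive on $F$.
\end{lm}
{\em Proof.} Enumerate $N$, put $R_0=N$, and choose numbers
$\delta=\lambda_0>\lambda_1>\cdots$, all larger than $\varepsilon$. As
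long as $R_{k-1}\neq\emptyset$, apply Lemma \ref{step} to the matrix
$A|_{R_{k-1}}$, its gap $(-\delta,\lambda_{k-1})$, the number
$\lambda_k$ and the first element of $R_{k-1}$. We get a partition
$R_{k-1}=S_k\cup Z_k\cup R_k$ and a $\lambda_k$-dominant forest
$(t^{(k)},F_k)$, and part (a) allows us to continue. Every index
belongs to some $S_k$ or $Z_k$.

Scale so that $\|t^{(k)}\|\leq2^{-k}$, and put $t=\sum_kt^{(k)}$ and
$F=\bigcup_kF_k$. No edge joins two different sets $S_k$, so $(t,F)$
is an $\varepsilon$-dominant forest for $A$. With
$P_k=P(t^{(k)},F_k;1)$, the spaces
$$V_k=P_1\oplus\cdots\oplus P_k\oplus\ell^2(R_k)$$
decrease, and their intersection is $P(t,F;1)$. So the union of the
spaces $V_k^\perp$ is dense in $P(t,F;1)^\perp$.

Let $B\in\Omega_h(A)$ be positive on $F$ and put $T=B-\varepsilon I$.
It suffices to show that $T^{-1}\leq0$ on every $V_k^\perp$. This is
trivial for $k=0$. Assume it for $k$. The compression $T_{V_k}$ is the
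direct sum of $T_{P_1},\ldots,T_{P_k}$ and $T|_{R_k}$, and these are
invertible by Lemma \ref{positive} and Lemma \ref{step}(a). A vector
of $V_{k+1}^\perp$ has the form $f+g$, where $g\in V_k^\perp$, and
$f\in\ell^2(R_k)$ is orthogonal to $P_{k+1}\oplus\ell^2(R_{k+1})$. By
(\ref{max}) and Lemma \ref{step}(b),
$$\ip{T^{-1}(f+g)}{f+g}\leq\ip{(T_{V_k})^{-1}f}{f}
=\ip{(T|_{R_k})^{-1}f}{f}\leq0.\ \Box$$

\vspace{0.3cm}

Applying the recursion to both $A$ and $-A$, we arrive at the
Hermitian characterization.

\begin{theor} \label{hermitian}
Let $A$ be a Hermitian matrix such that $|A|$ is bounded on $\ell^2$.
The following conditions are equivalent:
\begin{enumerate}
\item all members of $\Omega_h(A)$ are invertible on $\ell^2$,
\item $A$ is forest dominant with some margin $\varepsilon>0$,
\item $A^U$ is invertible for every connection $U$.
\end{enumerate}
If they hold, and $\varepsilon^*$ is the supremum of the margins, then
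$$\sup_{B\in\Omega_h(A)}\|B^{-1}\|=\sup_U\|(A^U)^{-1}\|=\frac1{\varepsilon^*}.$$
\end{theor}
{\em Proof.} The second condition implies the third by Lemma
\ref{suff}, and the third contains the first. Assume the first. By
Lemma \ref{uniform}, we can define $\delta>0$ by
$1/\delta=\sup_{B\in\Omega_h(A)}\|B^{-1}\|$. Then $(-\delta,\delta)$
is a gap of both $A$ and $-A$. Fix $0<\varepsilon<\delta$, and let
$(t^+,F^+)$ and $(t^-,F^-)$ be the forests that Lemma \ref{iterate}
gives for $A$ and $-A$.

Let $A_0$ be the member of $\Omega_h(A)$ with nonnegative off-diagonal
entries. It is positive on $F^+$, so
$$(A_0-\varepsilon I)^{-1}\leq0\ \mbox{ on }\ P(t^+,F^+;1)^\perp.$$
Let $J$ be a diagonal matrix of signs that alternate along $F^-$. The
matrix $-JA_0J$ belongs to $\Omega_h(-A)$ and is positive on $F^-$.
Since $JP(t^-,F^-;1)=P(t^-,F^-;-1)$, we get
$$-(A_0+\varepsilon I)^{-1}\leq0\ \mbox{ on }\ P(t^-,F^-;-1)^\perp.$$
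If $f$ lies in both orthogonal complements, adding the two
inequalities gives
$$2\varepsilon\,\ip{(A_0^2-\varepsilon^2I)^{-1}f}{f}\leq0.$$
But $A_0^2\geq\delta^2I$, so $f=0$. Thus $A$ is forest dominant with
every margin $\varepsilon<\delta$, and $\varepsilon^*\geq\delta$.
Lemma \ref{suff} gives
$1/\delta\leq\sup_U\|(A^U)^{-1}\|\leq1/\varepsilon^*$, so equality
holds throughout. $\Box$

\vspace{0.3cm}

Put $\Sigma(A):=\bigcup_{B\in\Omega_h(A)}\sigma(B)$. The theorem
describes this set exactly, and shows that scalar phases already
produce all the spectrum that connections can produce.

\begin{cor} \label{inclusion}
Let $A$ be Hermitian, with $|A|$ bounded on $\ell^2$. Then $\Sigma(A)$
is compact, and it consists of those real $\lambda$ for which
$A-\lambda I$ is not forest dominant with any margin. It contains
$\sigma(A^U)$ for every connection $U$. In particular, if $G(A)$ is
connected, it contains the spectrum of the lift of $A$ to every
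covering graph of $G(A)$.
\end{cor}
{\em Proof.} Apply Theorem \ref{hermitian} to $A-\lambda I$. The
uniform bound on the inverses shows that the complement of $\Sigma(A)$
is open, and $\Sigma(A)\subseteq[-M,M]$. A lift has the form $A^U$,
where $E$ is the space $\ell^2$ over a fibre and $U_{ij}$ is
$a_{ij}/|a_{ij}|$ times a permutation operator. $\Box$

\vspace{0.3cm}

We end with an application to graphs. The normalized adjacency matrix
of a locally finite graph with degrees $d_i\geq1$ has the entries
$(d_id_j)^{-1/2}$ on the edges and zeros elsewhere. Its norm on
$\ell^2$ is at most 1, and the graph is called {\em amenable} if the
norm equals 1. This includes all graphs of bounded degree and
subexponential growth. For finite graphs, the first statement below is
the conjecture of Higuchi and Shirai proved in \cite{mac}.

\begin{cor} \label{nogaps}
Let $A$ be the normalized adjacency matrix of a connected, locally
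finite, simple graph with all degrees at least two. Then
$\Sigma(A)=[-1,1]$ if and only if the graph is amenable. Suppose that
it is amenable and that each of its balls is isomorphic, as a rooted
graph, to infinitely many pairwise disjoint balls. Then a member of
$\Omega_h(A)$ with independent uniform phases on the edges almost
surely has spectrum $[-1,1]$.
\end{cor}
{\em Proof.} We have $\Sigma(A)\subseteq[-\|A\|,\|A\|]$, so
amenability is necessary. Let the graph be amenable and let
$\lambda=\cos\psi\in[-1,1]$. For each $i$, let $\omega_{ij}$ run
through the $d_i$-th roots of unity as $j$ runs through the neighbours
of $i$. On $E=\mathbb{C}^2$ define the connection
$$U_{ij}=\begin{bmatrix}1&0\\0&\omega_{ij}\end{bmatrix}
\begin{bmatrix}\cos\psi&\sin\psi\\ \sin\psi&-\cos\psi\end{bmatrix}
\begin{bmatrix}1&0\\0&\overline{\omega_{ji}}\end{bmatrix}.$$
Since $d_i\geq2$, the roots of unity add up to zero. So the vector
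$u=[1\ \,0]^T$ satisfies $\sum_{j\sim i}U_{ij}u=d_i\lambda u$. Given
$y\in\ell^2$, put $f_i=y_i/\sqrt{d_i}$ and $x_i=y_iu$. Then
$\|x\|=\|y\|$ and
$$((A^U-\lambda I)x)_i=d_i^{-1/2}\sum_{j\sim i}(f_j-f_i)U_{ij}u.$$
The Cauchy--Schwarz inequality gives
$$\|(A^U-\lambda I)x\|^2\leq\sum_i\sum_{j\sim i}|f_j-f_i|^2=2\ip{(I-A)y}{y}.$$
The matrix $A$ has nonnegative entries and norm 1, so the right side
can be made arbitrarily small with $\|y\|=1$. Hence
$\lambda\in\sigma(A^U)$, and $\lambda\in\Sigma(A)$ by Corollary
\ref{inclusion}.

For the last statement, fix rational numbers $\lambda\in[-1,1]$ and
$\eta>0$. There are $B\in\Omega_h(A)$ and a finitely supported unit
vector $x$ with $\|(B-\lambda I)x\|<\eta$. This inequality involves
only the degrees and phases inside some ball, and it defines an open
set of these phases. On the disjoint copies of the ball we get
independent events of the same positive probability. Almost surely one
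of them occurs, and then the spectrum meets
$(\lambda-\eta,\lambda+\eta)$. There are only countably many pairs
$(\lambda,\eta)$, and the spectrum is closed. $\Box$

\begin{thebibliography}{99}

\bibitem{abg} L. Alon, G. Berkolaiko, M. Goresky, Smooth critical
points of eigenvalues on the torus of magnetic perturbations of
graphs, arXiv:2505.17215.

\bibitem{ber} G. Berkolaiko, Nodal count of graph eigenfunctions via
magnetic perturbation, Anal. PDE 6 (2013), 1213--1233.

\bibitem{ch} P. Camion, A. J. Hoffman, On the nonsingularity of
complex matrices, Pacific J. Math. 17 (1966), 211--214.

\bibitem{cdv} Y. Colin de Verdi\`ere, Magnetic interpretation of the
nodal defect on graphs, Anal. PDE 6 (2013), 1235--1242.

\bibitem{dms} R. A. DeCarlo, J. Murray, R. Saeks, Multivariable
Nyquist theory, Internat. J. Control 25 (1977), 657--675.

\bibitem{far} F. O. Farid, Criteria for invertibility of diagonally
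dominant matrices, Linear Algebra Appl. 215 (1995), 63--93.

\bibitem{fl} F. O. Farid, P. Lancaster, Spectral properties of
diagonally dominant infinite matrices, Part I, Proc. Roy. Soc.
Edinburgh Sect. A 111 (1989), 301--314.

\bibitem{fpt} M. Forsberg, M. Passare, A. Tsikh, Laurent determinants
and arrangements of hyperplane amoebas, Adv. Math. 151 (2000), 45--70.

\bibitem{gg} A. P. Goucha, J. Gouveia, The phaseless rank of a matrix,
arXiv:1909.02417.

\bibitem{hs} Yu. Higuchi, T. Shirai, Some spectral and geometric
properties for infinite graphs, Contemp. Math. 347 (2004), 29--56.

\bibitem{lv} B. W. Levinger, R. S. Varga, Minimal Gerschgorin sets II,
Pacific J. Math. 17 (1966), 199--210.

\bibitem{mor} N. Mora\v{c}a, Characterization of diagonally dominant
H-matrices, arXiv preprint, October 2015.

\bibitem{ost} A. Ostrowski, \"Uber die Determinanten mit
\"uberwiegender Hauptdiagonale, Comment. Math. Helv. 10 (1937),
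69--96.

\bibitem{shiv} P. N. Shivakumar, K. H. Chew, A sufficient condition
for nonvanishing of determinants, Proc. Amer. Math. Soc. 43 (1974),
63--66.

\bibitem{swr} P. N. Shivakumar, J. J. Williams, N. Rudraiah,
Eigenvalues for infinite matrices, Linear Algebra Appl. 96 (1987),
35--63.

\bibitem{mac} The maximal abelian cover of a graph has the largest
spectrum and, often, no gaps, preprint, arXiv:2612.49153.

\end{thebibliography}

\end{document}
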